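# How much does fairness reschedule? A square-root law for priority scheduling of independent agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—A priority scheduler achieves fairness by overturning some decisions of the efficient scheduler. An agent can lose some slots and win others, so the accumulated utilities show only the net effect. We ask how large the gross effect can be. Let δ be the total net loss of the agents who lose, and D the utility carried by the overturned decisions, both as fractions of the efficient total. With M dependent agents, D can be close to 1 while δ is about 1/M. Our main result is that D ≤ √(8δ) for independent utilities with densities and finite means, whatever the number of agents and the priority factors. If the log-utilities also have log-concave distribution functions, then D ≤ 7δ log(e/δ). For both classes we determine the worst case up to absolute constants, for every M and every δ ≤ 1/4. The same estimates bound the decision errors made at an approximate zero of the fairness constraints.**

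***Index Terms*—Fairness, Priority scheduling, Opportunistic resource allocation, Stability, Semi-discrete optimal transport**

## I. Introduction

An efficient scheduler gives each time slot to the agent with the largest instantaneous utility, and can starve the others. Kavitha, Hemachandra and Das [1] impose lower bounds on the accumulated utilities of the starved agents. For continuous utilities, they show that an optimal scheduler multiplies each utility by a constant priority factor and serves the largest product. Rules of this form also appear in [2], and they describe the limiting behavior of proportional fair scheduling [3].

The effect of such a scheduler is usually measured by net quantities, such as the gains of the starved agents [1] or the loss of total utility [4]. These can hide a great deal of rescheduling. If agent 3 is helped at the expense of agent 2, and agent 2 has a guarantee of its own, then agent 2 must take slots from agent 1. With many agents this can become a long cascade. We therefore ask: *if fairness changes the accumulated utilities only a little, can it still change most of the schedule?*

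### First answers

Let $u_1,\dots,u_M$ be the instantaneous utilities of $M\ge2$ agents, and write $E[X;A]$ for $E[X\mathbb 1_A]$. For a priority vector $\mathbf b\in(0,\infty)^M$, define the winner and the accumulated utilities by

$$W_{\mathbf b}:=\arg\max_m b_mu_m,\qquad \bar u_m(\mathbf b):=E[u_m;\,W_{\mathbf b}=m].$$

The efficient winner is $W:=W_{\mathbf 1}$, and the efficient total is $T:=E[u_W]$. We compare the *net loss* with the *overturned utility*:

$$\delta:=\frac1T\sum_m\big(\bar u_m(\mathbf 1)-\bar u_m(\mathbf b)\big)^+,\qquad D:=\frac1T\,E[u_W;\,W_{\mathbf b}\ne W]. \tag{1}$$

A cut argument of Bansil and Kitagawa [5], developed for optimal transport, adapts to give the following baseline (proof in Appendix A).

**Theorem 1.** *If the utilities are positive, with a joint density and finite means, then $\delta\le D\le (M-1)\delta$.* ⋄

The factor $M-1$ cannot be improved. Thus, in a large system, almost every decision can be overturned with almost no visible effect.

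The model of [1] has independent agents, although the reduction to priority schedulers uses this only to rule out ties. We show that independence limits the cascades: *the number of agents disappears from the bound, at the price of a square root.* The reason is that a slot passes from one agent to another only if both are competitive in that slot. Under independence, the transfer between two agents is then bounded by a product of two weights, and the total weight does not grow with $M$. A large volume of transfers cannot be confined to neighbors in the priority order, and transfers between distant agents show up in the net changes.

Section II describes the system and Section III states the bounds. Section IV gives matching examples. Extensions and related work are in Section V, and the remaining proofs are in the Appendices.

## II. System and background

One agent is served in each slot, and the vector $\mathbf u$ is drawn afresh from a fixed law in every slot. A scheduler $\beta$ serves agent $m$ with probability $\beta_m(\mathbf u)$ and gives it the accumulated utility $\bar u_m(\beta)=E[u_m\beta_m(\mathbf u)]$.

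### Fair schedulers

The $\Theta$-fair scheduler of [1] solves

$$\max_\beta\ \sum_m\bar u_m(\beta)\quad\text{subject to}\quad \bar u_m(\beta)\ge\theta_m\ \text{ for all } m\ge2. \tag{2}$$

Any $\mathbf b$ with $b_1=1\le b_m$ solves (2) for the guarantees $\theta_m=\bar u_m(\mathbf b)$. Indeed, for every feasible $\beta$,

$$\sum_m\bar u_m(\beta)=\sum_m b_m\bar u_m(\beta)-\sum_{m\ge2}(b_m-1)\bar u_m(\beta)\le\sum_m\bar u_m(\mathbf b),$$

because $W_{\mathbf b}$ maximizes the first sum on the right and minimizes the second among feasible schedulers.

If every agent $m\ge2$ gains, then $T\delta$ is the loss of agent 1. It equals the total improvement of the other agents plus the loss of efficiency.

## III. Rescheduling with independent agents

### Assumptions

Let $F_m$ and $f_m$ be the distribution function and a density of $u_m$.

**A.1** The vector $\mathbf u$ has a joint density on $(0,\infty)^M$, and $E[u_m]<\infty$ for all $m$.

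**A.2** The utilities $u_1,\dots,u_M$ are independent.

**A.3** There is $K\ge1$ such that the elasticities $e_m(t):=tf_m(t)/F_m(t)$ satisfy $e_m(t')\le Ke_m(t)$ whenever $t\le t'$ and $F_m(t)>0$.

### A. General utilities

**Theorem 2.** *Under **A.1–2**, every priority vector satisfies*

$$D\le\sqrt{8\delta}.$$ ⋄

No bound on the densities or on the priority factors is required.

### B. Regular utilities

Assumption **A.3** with $K=1$ says that $\log u_m$ has a log-concave distribution function. A log-concave density for $\log u_m$ is sufficient [9], so uniform, exponential, gamma, Weibull and log-normal utilities are covered. The Rayleigh rates $u_m=\log(1+h_m^2)$ used in [1] satisfy **A.3** with $K=1+\max_m\log^+E[h_m^2]$ (Appendix B).

**Theorem 3.** *Under **A.1–3**, every priority vector satisfies*

$$D\le 7K\,\delta\log(e/\delta),$$

*where the right side is $0$ at $\delta=0$.* ⋄

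### C. The worst case

Neither the square root nor the logarithm can be removed.

**Theorem 4.** *Fix $M\ge2$ and $0<d\le1/4$. Let $D^*$ be the supremum of $D$ over all $M$-agent systems in a given class and all priority vectors with $\delta\le d$.*

1) *Under **A.1**, $D^*=\min\{1,(M-1)d\}$.*
2) *Under **A.1–2**, $D^*$ lies between $1/9$ and $1$ times $\min\{\sqrt{8d},(M-1)d\}$.*
3) *Under **A.1–3** with $K=1$, $D^*$ lies between $1/4$ and $7$ times $\min\{d\log(e/d),(M-1)d\}$.*

*The lower bounds need only $\Theta$-fair schedulers under which every agent $m\ge2$ strictly gains. In 2) the utilities can be $u_m=a_mX_m$ with IID $X_m$. In 3) they can be uniform on intervals.* ⋄

The upper bounds follow from Theorems 1–3 and $D\le1$. The next section proves the lower bounds.

## IV. Extremal examples

Each example has a parameter $\eta\downarrow0$, priorities $1=b_1<\dots<b_M$, and utilities that tend to 1 uniformly. Since the priorities increase with the index, $W\le W_{\mathbf b}$. Define

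$$c_s:=\lim_{\eta\downarrow0}P(W\le s<W_{\mathbf b}),\qquad c_0=c_M=0.$$

Then $T\to1$, $\ \bar u_m(\mathbf b)-\bar u_m(\mathbf 1)\to c_{m-1}-c_m$, and $D-P(W\ne W_{\mathbf b})\to0$. We arrange that

$$d>c_1>c_2>\dots>c_{M-1}>0. \tag{3}$$

For small $\eta$, every agent $m\ge2$ then gains and $\delta<d$. The scheduler is $\Theta$-fair by Section II.

### A. Dependent utilities: Example 1

Take numbers satisfying (3) with $\sum_sc_s\le1$. Draw a common state that equals $s\in\{1,\dots,M-1\}$ with probability $c_s$, and equals 0 otherwise.

In state $s\ge1$, put $v_s=0$ and $v_{s+1}=-1$. In state 0, put $v_1=0$. All other $v_m$ equal $-3M$. With independent $\xi_m$ uniform on $(0,1/2)$, let

$$u_m=e^{\eta(v_m+\xi_m)},\qquad b_m=e^{2\eta(m-1)}.$$

In state $s\ge1$ we have $(W,W_{\mathbf b})=(s,s+1)$, and in state 0 both winners are agent 1. Hence $D\to\sum_sc_s$. Letting all $c_s$ approach $\min\{d,1/(M-1)\}$ proves part 1).

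### B. Scaled IID utilities: Example 2

Fix $0<q<\sqrt d$. Each agent is independently *high*, *low* or *off*, with probabilities $q$, $q$ and $1-2q$. Let $\xi_m$ be $2$, $0$ or $-3M$ respectively, plus an independent uniform variable on $(0,1/4)$. Put

$$u_m=e^{-3\eta m}e^{\eta\xi_m},\qquad b_m=e^{3\eta(m-1)/2}.$$

The two schedulers maximize $\xi_m-3m$ and $\xi_m-3m/2$. If all agents are off, both serve agent 1. Otherwise $W$ is the first agent that is not off. This decision is overturned exactly when $W$ is low and agent $W+1$ is high, and then $W_{\mathbf b}=W+1$.

Thus $c_s=q^2(1-2q)^{s-1}$, which satisfies (3), and

$$D\to\frac q2\big(1-(1-2q)^{M-1}\big)\ \ge\ \frac{1-e^{-1}}2\min\{q,\,2(M-1)q^2\}.$$

Let $q\uparrow\sqrt d$. Since $(1-e^{-1})/2>\sqrt8/9$, part 2) follows.

### C. Uniform utilities: Example 3

Let the $\xi_m$ be IID uniform on $(0,1)$, let $g_i\in(0,1/2)$, and put

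$$u_m=1+\eta^m\big(\tfrac12-\xi_m\big),\qquad b_m=1+\sum_{i<m}g_i\eta^i.$$

For $j<k$,

$$u_j-u_k=\eta^j\big(\tfrac12-\xi_j+O(\eta)\big),\qquad b_ju_j-b_ku_k=\eta^j\big(\tfrac12-g_j-\xi_j+O(\eta)\big).$$

In the limit, $W$ is the first $m<M$ with $\xi_m<1/2$, and $W_{\mathbf b}$ is the first $m<M$ with $\xi_m<1/2-g_m$. Either winner is $M$ if there is no such index. Therefore

$$c_s=\prod_{i\le s}\big(\tfrac12+g_i\big)-2^{-s},\qquad D\to\sum_{s<M}2^{1-s}g_s.$$

The constant profile $c_s=d$ corresponds to $g_1=d$ and $g_s=\frac{d/2}{2^{1-s}+d}$ for $s\ge2$. These values lie in $(0,1/2)$, so they are limits of admissible choices that satisfy (3).

For the constant profile, the first term of the sum is $d$, and each term with $2^{1-s}\ge d$ is at least $d/4$. The sum is therefore at least

$$\frac d4\Big(3+\min\{M-1,\log_2(1/d)\}\Big)\ge\frac d4\min\{M-1,\log(e/d)\}.$$

This proves part 3) and completes the proof of Theorem 4. ⋄

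## V. Extensions, comparisons and discussion

### Approximate zeros

The algorithms of [1] search for a vector $\mathbf b^*$ with $\bar u_m(\mathbf b^*)=\theta_m$ for the constrained agents, keeping the other factors at 1. In finite time one can expect only an approximate zero $\mathbf b$. Its residuals control its decision errors.

**Theorem 5.** *Assume **A.1–2**. For priority vectors $\mathbf b^*$ and $\mathbf b$, let $T^*=E[\max_mb_m^*u_m]$ and*

$$r:=\min\Big\{1,\ \frac1{T^*}\sum_{m:\,b_m\ne b_m^*}\max\{b_m,b_m^*\}\,\big|\bar u_m(\mathbf b)-\bar u_m(\mathbf b^*)\big|\Big\}.$$

*Then*

$$\frac1{T^*}E\big[\max_mb_m^*u_m;\ W_{\mathbf b}\ne W_{\mathbf b^*}\big]\le\sqrt{8r}.$$

*If **A.3** also holds, the left side is at most $7Kr\log(e/r)$.* ⋄

For the algorithms of [1], only the constrained agents enter $r$. The theorem does not require $\mathbf b$ to be close to $\mathbf b^*$, or the constraint map to be invertible.

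### Time shares

Guarantees on the fraction of slots lead to additive offsets [2]. The corresponding result needs no moment assumption.

**Theorem 6.** *Let $v_1,\dots,v_M$ be independent real random variables with densities. For $\mathbf c,\mathbf c'\in\mathbb R^M$, let $J=\arg\max_m(v_m+c_m)$ and $J'=\arg\max_m(v_m+c'_m)$. If the laws of $J$ and $J'$ are at total variation distance $\varepsilon$, then*

$$P(J\ne J')\le\sqrt{8\varepsilon}.$$

*If each $v_m$ has a log-concave distribution function, then also $P(J\ne J')\le7\varepsilon\log(e/\varepsilon)$.* ⋄

Examples 2 and 3, with $v_m=\log u_m$, show that both orders are optimal among bounds that do not depend on $M$.

### Comparison with existing results

Theorem 6 is a stability result for optimal transport from a product law to the unit vectors of $\mathbb R^M$. For general absolutely continuous sources with compact support, [5, Theorem 1.3] gives $P(J\ne J')\le4M\varepsilon$. A chain example in [5, Remark 2.7], on the same principle as Example 1, shows that linear growth in $M$ is necessary in their setting.

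For isotropic log-concave sources and arbitrary bounded targets, Wang and Wang [7] bound the $L^2$ distance between transport maps by a multiple of $\mathcal W_2^{1/3}$. Here $\mathcal W_2$ is the Wasserstein distance between the targets. Their exponent is optimal, and their constant must grow with the dimension. Our setting has special targets and product sources, which need not be log-concave. In it, $\mathcal W_2^2=2\varepsilon$, and Theorem 6 gives the bound $2\mathcal W_2^{1/2}$ in every dimension.

The closest bound we know that is free of $M$ concerns IID Gumbel variables, where an explicit formula gives $P(J\ne J')\le2\varepsilon/(1+\varepsilon)$ [6, Theorem 3]. To our knowledge, no bound free of $M$ was known for general independent laws, for either time shares or utilities. Example 3 shows that the linear Gumbel bound does not extend to all log-concave laws.

Two classical counting ideas enter the proofs. Lemma 1 is a weighted form of the fact that a graph with $n$ vertices and cutwidth $k$ has $O(n\sqrt k)$ edges. Lemma 2 charges inversions to crossings of a rank threshold, in the spirit of the Diaconis–Graham inequality [8].

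### Conclusions and future directions

When the number of agents is unrestricted, a small net loss $\delta$ can hide overturned utility of order $1$ for dependent agents, of order $\sqrt\delta$ for independent agents, and of order $\delta\log(1/\delta)$ under log-concavity. We have not determined the best constants in the last two cases. Schedulers that serve several agents in a slot also remain to be studied.

## Appendix A

Label the agents so that $b_1\le\dots\le b_M$, and write $W'=W_{\mathbf b}$. Ties have probability zero. If $W\ne W'$, then $u_{W'}<u_W$ and $b_{W'}u_{W'}>b_Wu_W$. Hence $b_W<b_{W'}$ and $W<W'$.

To treat utilities and time shares together, fix a positive nondecreasing function $\varphi$ with $E[\varphi(u_W)]=1$. Define

$$x_m=E[\varphi(u_m);W=m],\qquad y_m=E[\varphi(u_m);W'=m],$$

$$\delta=\sum_m(x_m-y_m)^+,\qquad L=\sum_m(x_m-y_m),\qquad D=E[\varphi(u_W);W\ne W'],$$

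$$\kappa_s=E[\varphi(u_W);W\le s<W'],\qquad \kappa=\max_s\kappa_s.$$

All these quantities lie in $[0,1]$. The choice $\varphi(t)=t/T$ gives (1), and finite means are needed only to make this choice.

**Proof of Theorem 1:** On $\{W'\le s\}$ we have $W\le s$ and $\varphi(u_{W'})\le\varphi(u_W)$. Therefore

$$\kappa_s\le E[\varphi(u_W);W\le s]-E[\varphi(u_{W'});W'\le s]=\sum_{m\le s}(x_m-y_m)\le\delta. \tag{4}$$

Each overturned decision is counted in at least one $\kappa_s$ with $1\le s<M$, so $D\le(M-1)\delta$. Finally, $(x_m-y_m)^+\le E[\varphi(u_W);W=m\ne W']$, and summing gives $\delta\le D$. ⋄

From now on the agents are independent. Let $Y=\max_mu_m$ and $Z=\max_mb_mu_m$. Their marginal and joint distribution functions are

$$F(t)=\prod_mF_m(t),\qquad G(z)=\prod_mF_m(z/b_m),\qquad H(t,z)=\prod_mF_m\big(\min\{t,z/b_m\}\big).$$

For $0<p<1$, let $t_p$ and $z_p$ be the smallest solutions of $F(t)=p$ and $G(z)=p$. Put $d\Lambda_m=dF_m/F_m$ on $\{F_m>0\}$. Then $\sum_md\Lambda_m=dF/F$ on $\{F>0\}$, and $\int_0^1\varphi(t_p)\,dp=1$.

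**Proof of Theorem 2:** For $j<k$, let $\pi_{jk}=E[\varphi(u_W);W=j,W'=k]$. Condition on $u_j=t$ and $u_k=t'$. The event requires $t'<t$ and $b_jt<b_kt'$. On this region, the factors of $H(t,b_kt')$ with indices $j$ and $k$ are $F_j(t)$ and $F_k(t')$. The remaining factors give the probability that no other agent beats either winner. Hence

$$\pi_{jk}=\iint_{t'<t,\ b_jt<b_kt'}\varphi(t)\,H(t,b_kt')\,d\Lambda_j(t)\,d\Lambda_k(t').$$

Since $H(t,z)\le\min\{F(t),G(z)\}\le\sqrt{F(t)G(z)}$, we obtain $\pi_{jk}\le\mu_j\nu_k$, where

$$\mu_j=\int\varphi(t)\sqrt{F(t)}\,d\Lambda_j(t),\qquad \nu_k=\int\sqrt{G(b_kt')}\,d\Lambda_k(t').$$

The totals of these weights are bounded independently of $M$:

$$\sum_k\nu_k=\int\frac{dG}{\sqrt G}=2,\qquad \sum_j\mu_j=\int_0^1\frac{\varphi(t_p)}{\sqrt p}\,dp\le\int_0^1\varphi(t_p)\,dp\int_0^1\frac{dp}{\sqrt p}=2.$$

The inequality is Chebyshev's integral inequality for oppositely monotone functions. Lemma 1 below now gives

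$$D\le\sqrt{8\kappa}, \tag{5}$$

and $\kappa\le\delta$ by (4). ⋄

**Lemma 1.** *Let $\mu_j,\nu_k\ge0$ and $0\le\pi_{jk}\le\mu_j\nu_k$ for $j<k$. If $\sum_{j\le s<k}\pi_{jk}\le\kappa$ for every $s$, then*

$$\Big(\sum_{j<k}\pi_{jk}\Big)^2\le2\kappa\sum_j\mu_j\sum_k\nu_k.$$

**Proof:** Let $D_j=\sum_{k>j}\pi_{jk}$. Rows with $\mu_j=0$ vanish and are omitted. Multiply the $s$-th constraint by $\nu_{s+1}$ and sum. Using $\nu_l\ge\pi_{jl}/\mu_j$ and then the Cauchy–Schwarz inequality,

$$\kappa\sum_l\nu_l\ \ge\sum_{j<l\le k}\nu_l\pi_{jk}\ \ge\sum_j\frac1{\mu_j}\sum_{l,k:\,j<l\le k}\pi_{jl}\pi_{jk}\ \ge\sum_j\frac{D_j^2}{2\mu_j}\ \ge\frac{(\sum_jD_j)^2}{2\sum_j\mu_j}.$$ ⋄

**Proof of Theorem 3:** Define

$$\gamma(p)=1-\frac{H(t_p,z_p)}p,\qquad \tau(p)=\int_0^p\varphi(t_q)\,dq,\qquad I=\int_0^1\gamma(p)\varphi(t_p)\,dp.$$

Thus $\gamma(p)$ is the probability that one of the two maxima exceeds its $p$-quantile, given that the other does not.

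Since $L=E[\varphi(u_W)-\varphi(u_{W'})]$, Lemma 2 below gives

$$D=L+E[\varphi(u_{W'});W\ne W']\le L+3I.$$

Lemma 3 below gives $\gamma(p)\le2K\min\{1,\kappa/\tau(p)\}$. Substituting $w=\tau(p)$,

$$I\le2K\int_0^1\min\{1,\kappa/w\}\,dw=2K\kappa\log(e/\kappa).$$

Consequently

$$D\le L+6K\kappa\log(e/\kappa). \tag{6}$$

The function $w\log(e/w)$ is increasing and at least $w$ on $[0,1]$. The theorem follows from $L\le\delta$ and $\kappa\le\delta$. ⋄

**Lemma 2.** *For independent utilities with densities, $E[\varphi(u_{W'});W\ne W']\le3I$.*

**Proof:** Let $U=F(Y)$, $U'=G(Z)$ and $V=F(u_{W'})$. The variables $U$ and $U'$ are uniform. Almost surely they avoid the countably many levels at which $F$ or $G$ is flat. We cover $\{W\ne W'\}$ by three cases and show that each contributes at most $I$.

*Case 1: $U\le U'$.* Condition on $W=j$ and $U=p$. The other utilities are then independent, each conditioned to be at most $t_p$. This case requires $b_lu_l\ge z_p$ for some $l\ne j$. The conditional probability that there is no such $l$ is

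$$\prod_{l\ne j}\frac{F_l(\min\{t_p,z_p/b_l\})}{F_l(t_p)}\ge\frac{H(t_p,z_p)}p=1-\gamma(p).$$

Also $\varphi(u_{W'})\le\varphi(Y)=\varphi(t_p)$. Integrating over $p$ gives at most $I$.

*Case 2: $V\le U'<U$.* Condition on $W'=k$ and $U'=p$. This case requires $u_l>t_p$ for some $l\ne k$. The conditional probability that there is no such $l$ is

$$\prod_{l\ne k}\frac{F_l(\min\{t_p,z_p/b_l\})}{F_l(z_p/b_l)}\ge1-\gamma(p).$$

Since $V\le p$ gives $u_{W'}\le t_p$, the contribution is again at most $I$.

*Case 3: $U'<V$.* Fix $k$ and a value $t$ of $u_k$, and put $p=F(t)$. We may assume $p<1$, which holds for $dF_k$-almost every $t$. For this case to occur with $W'=k$, we need $G(b_kt)<p$, so $p>0$ and $b_kt<z_p$. We also need the event

$$C=\{b_lu_l\le z_p\text{ for all }l\ne k,\ \text{ and } u_l>t\text{ for some }l\ne k\}.$$

For such a fixed $t$, the event $C$ is independent of $u_k$, and

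$$C\cap\{u_k\le t\}\subset\{Z\le z_p,\ Y>t_p\}.$$

The last event has probability $p\gamma(p)$, so $P(C)\le p\gamma(p)/F_k(t)$. The contribution of this case is at most

$$\sum_k\int\varphi(t)\gamma(F(t))F(t)\,d\Lambda_k(t)=\int\varphi(t)\gamma(F(t))\,dF(t)=I.$$ ⋄

**Lemma 3.** *For independent utilities with densities satisfying **A.3**, $\gamma(p)\tau(p)\le2K\kappa$ for every $p\in(0,1)$.*

**Proof:** We first record a consequence of **A.3**. If $0<w\le t$, $\lambda\ge1$ and $F_m(\lambda t)>0$, then

$$F_m(w)\le\Big(\frac{F_m(t)}{F_m(\lambda t)}\Big)^{1/K}F_m(\lambda w). \tag{7}$$

This is trivial if $F_m(w)=0$. Otherwise it follows from

$$\log\frac{F_m(\lambda w)}{F_m(w)}=\int_1^\lambda e_m(aw)\frac{da}a\ge\frac1K\int_1^\lambda e_m(at)\frac{da}a.$$

Now fix $p$ with $\gamma:=\gamma(p)>0$. Multiplying all priorities by one constant changes neither the decisions nor $\gamma$. We may therefore assume $z_p=t_p=:t$.

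Let $A=\{m:b_m\le1\}$ and $B=\{m:b_m>1\}$. A subscript $A$ or $B$ on $Y,Z,F,G$ restricts the maximum or product to that set. We have $H(t,t)=F_A(t)G_B(t)$ and $F(t)=G(t)=p$, so

$$1-\gamma=\frac{G_B(t)}{F_B(t)}=\frac{F_A(t)}{G_A(t)}.$$

In particular both sets are nonempty, and $A=\{1,\dots,s\}$ for some $1\le s<M$.

Let $w\le t$. For $m\in A$, apply (7) with $\lambda=1/b_m$. For $m\in B$, apply it at the points $w/b_m$ and $t/b_m$ with $\lambda=b_m$. Multiplying within each set and using $(1-\gamma)^{1/K}\le1-\gamma/K$ gives

$$F_B(w)-G_B(w)\ge\frac\gamma KF_B(w),\qquad G_A(w)-F_A(w)\ge\frac\gamma KG_A(w)\ge\frac\gamma KF_A(w). \tag{8}$$

Note that $Z_A\le Y_A$ and $Y_B\le Z_B$. Hence each of the events

$$\{Y_B<Y_A<Z_B\},\qquad\{Z_A<Y_B<Y_A\}$$

implies $W\in A$ and $W'\in B$. The two groups are independent. Condition on $Y_A$ in the first event. In the second, condition on $Y_B$ and use $\varphi(Y)\ge\varphi(Y_B)$. This gives

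$$\kappa\ge\int_0^t\varphi\,(F_B-G_B)\,dF_A,\qquad \kappa\ge\int_0^t\varphi\,(G_A-F_A)\,dF_B.$$

Adding these and using (8),

$$2\kappa\ge\frac\gamma K\int_0^t\varphi\,(F_B\,dF_A+F_A\,dF_B)=\frac\gamma K\,\tau(p).$$ ⋄

**Proof of Theorem 5:** Replace $u_m$ by $b_m^*u_m/T^*$ and $b_m$ by $b_m/b_m^*$. This preserves the assumptions and makes $\mathbf b^*$ the efficient scheduler. Order the agents as above and take $\varphi(t)=t$. Then $r=\min\{1,R_-+R_+\}$, where

$$R_-=\sum_{b_m<1}|x_m-y_m|,\qquad R_+=\sum_{b_m>1}b_m|x_m-y_m|.$$

By (5) and (6), it suffices to bound both $L$ and $\kappa$ by $R_-+R_+$.

Since $W'$ maximizes $b_mu_m$, we have $\sum_mb_m(y_m-x_m)\ge0$. Hence

$$L\le\sum_m(b_m-1)(y_m-x_m)\le R_-+R_+.$$

Let $n$ be the number of agents with $b_m<1$. For $s\le n$, (4) gives $\kappa_s\le R_-$. For $s>n$, the part of $\kappa_s$ with $W\le n$ is at most $\kappa_n\le R_-$, where $\kappa_0=0$.

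For the remaining part, let $S=\{k>s:b_k>1\}$. On $\{n<W\le s<W'\}$ we have $W\notin S$, $W'\in S$ and $u_W\le b_Wu_W\le Z$. Also, $W\in S$ always implies $W'\in S$. Therefore

$$E[u_W;\,n<W\le s<W']\le E[Z;W'\in S]-E[Z;W\in S]\le\sum_{k\in S}b_k(y_k-x_k)\le R_+.$$ ⋄

**Proof of Theorem 6:** Take $u_m=e^{v_m+c_m}$, $b_m=e^{c'_m-c_m}$ and $\varphi=1$. Then $\delta=\varepsilon$ and $D=P(J\ne J')$. Log-concavity of the distribution functions gives **A.3** with $K=1$. Apply (4), (5) and (6). ⋄

## Appendix B: Rayleigh fading

Let $u=\log(1+h^2)$, where $h^2$ is exponential with mean $\lambda$. With $w=(e^t-1)/\lambda$, the distribution function of $u$ is $1-e^{-w}$, and its elasticity is

$$a(\lambda w)\,\frac w{e^w-1},\qquad\text{where } a(x)=\Big(1+\frac1x\Big)\log(1+x).$$

We have $a\ge1$ and

$$0\le xa'(x)=1-\frac{\log(1+x)}x\le\min\{1,x/2\}.$$

Moreover,

$$w\frac{d}{dw}\log\frac w{e^w-1}=1-\frac w2-\frac w2\coth\frac w2\le-\frac w2.$$

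For $\lambda\le1$, these inequalities show that the elasticity is nonincreasing. For $\lambda>1$,

$$a(w)\le a(\lambda w)\le a(w)+\log\lambda\le(1+\log\lambda)\,a(w).$$

The elasticity then lies between a nonincreasing function and $1+\log\lambda$ times that function. Thus **A.3** holds with $K=1+\log^+\lambda$.
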